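# A Short Convergence Proof for Optimization Flow Control

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short, self-contained proof of the theorem of Low and Lapsley on asynchronous flow control. The assumptions are theirs: smooth, strongly concave utilities on bounded rate intervals, feasible minimum rates, bounded delays and update intervals, and a small enough stepsize. The conclusion is that all estimation errors vanish and every accumulation point is primal–dual optimal. We compare what a link observes with the demand at the next price vector, rather than the current one. The change in the dual objective is then bounded directly from its definition. No descent lemma, estimate of cross terms, or strong duality is needed. Short supplements recover the synchronous theorem with its original stepsize range and show that the whole rate sequence converges.**

Keywords— **Optimization flow control, asynchronous algorithm, dual decomposition, convergence**

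## I. Introduction

A network can allocate bandwidth by letting each link raise its price when it is overloaded and letting each source buy the rate it prefers. Low and Lapsley [1] showed that this procedure maximizes total utility, even if links and sources act at different times on old information. Their proof goes through six lemmas on the dual function, its Hessian, and the error in its estimated gradient.

Our aim is to obtain the same theorem from one lemma, which says that delaying and averaging do not enlarge an error.

### A. Summary

The usual analysis expands the dual objective $D$ at the current price vector $p(t)$. This produces two errors, one from the curvature of $D$ and one from old information, and each needs its own estimate.

We work at $p(t+1)$ instead. Since $D$ is a maximum of affine functions, its increase over a step is at most the increase of the affine function that is active at the end of the step. There is no curvature term, and the only cost is that all information is one step older.

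Let $\delta(t)$ be the largest recent price change. The remaining error is at most a constant times $\delta(t)^2$, while a step of stepsize $\gamma$ gains $1/\gamma$ times its own square. For small $\gamma$ the steps are therefore square summable. The lemma that bounds the error also identifies the accumulation points, and weak duality shows that they are optimal.

Section II sets up the problem. Sections III and IV state the two convergence theorems of [1], and Section V gives the supplements. The main result, Theorem 2, is proved in Appendix I. No proof below relies on a cited result.

### B. Extensions

The shortest proof gives a conservative stepsize. Under the same assumptions on utilities and timing, Theorem 3 gives a larger range, which without delay is the synchronous range of [1]. Theorem 4 shows that the prices are bounded and that, in this range, the rates converge. We do not claim that the prices converge to a single point.

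### C. Related works

The plan of using the objective as a potential and proving that the steps are square summable comes from Tsitsiklis and Bertsekas [2], [3, Section 7.5]. It is followed in [1], with a correction by Karbowski [4], and in [5]. We follow it too.

The closest work, and the simplest proof of this kind of theorem known to us, is that of Bianchi, Ananduta and Grammatico [6]. They allow more general costs and constraints, and individual stepsizes. On the other hand, they assume strict feasibility and do not average past data. The table shows what is saved here.

| Task | In [1], [4] | In [6] | In Appendix I |
|---|---|---|---|
| Bound the change in $D$ | Hessian, eigenvalue bound, Taylor expansion | Envelope theorem, a cited weighted descent lemma | Definition of $D$ |
| Handle old data | Mean value theorem in the averaging weights | Composed delay indices over second-order neighbors | Averages stay in an interval |
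| Handle cross terms | $2ab\le a^2+b^2$ | The same, then reordering over the graph | None arise |
| Prove optimality | Projection theorem, strong duality | Projected-gradient optimality condition, strong duality | Weak duality |

Our ingredients are not new individually. Inequality (4) is the subgradient inequality at the new iterate. It is the step behind the "be the leader" argument [7], and it replaces the descent lemma in the undelayed method of [8]. Cheung and Cole [9] also describe old information through the range of recent prices. Our contribution is the observation that, when delays are already present, (4) needs no estimate of its own, together with the short proof that results.

In the supplements, the factor $2/(2d+1)$ was obtained for unconstrained coordinate descent by Sun, Hannah and Yin [10]. The oscillating example is classical [11], and the price bound adapts an argument for bounding queues [12, Lemma 3].

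## II. The optimization problem

### A. Primal problem

There are finite sets $L$ of links and $S$ of sources. Link $l$ has capacity $c_l$. Source $s$ uses a nonempty set $L(s)$ of links and obtains utility $U_s(x_s)$ from a rate $x_s\in I_s=[m_s,M_s]$, where $0\le m_s\le M_s<\infty$. Let $S(l)$ be the set of sources using $l$. For vectors $x$ indexed by sources and $p$ indexed by links, write

$$x^l=\sum_{s\in S(l)}x_s,\qquad p^s=\sum_{l\in L(s)}p_l .$$

With $I=\prod_s I_s$ and $U(x)=\sum_sU_s(x_s)$, the primal problem is

$$\max_{x\in I}\ U(x)\quad\text{subject to}\quad x^l\le c_l\ \text{ for all } l. \tag{1}$$

The assumptions of [1] are as follows.

**C1:** Each $U_s$ is increasing, strictly concave and twice continuously differentiable on $I_s$, and $m^l\le c_l$ for every $l$.

**C2:** For each $s$ there is $\bar\alpha_s>0$ with $-U_s''\ge 1/\bar\alpha_s$ on $I_s$.

### B. Dual problem

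The Lagrangian is

$$\mathcal L(x,p)=U(x)+\sum_l p_l(c_l-x^l)=\sum_s\big(U_s(x_s)-p^sx_s\big)+\sum_lp_lc_l. \tag{2}$$

The dual problem is to minimize $D(p)=\max_{x\in I}\mathcal L(x,p)$ over $p\ge0$.

Let the demand $\phi_s(r)$ be the maximizer of $U_s(x_s)-rx_s$ on $I_s$. Then $\phi(p)=(\phi_s(p^s),\,s\in S)$ maximizes $\mathcal L(\cdot,p)$. The spare capacity it leaves at link $l$ is

$$g_l(p)=c_l-\sum_{s\in S(l)}\phi_s(p^s).$$

We use two consequences of these definitions. The first is weak duality:

$$U(x)\le \mathcal L(x,p)\le D(p)\qquad\text{for feasible } x \text{ and } p\ge0. \tag{3}$$

In particular $D(p)\ge U(m)$ for $p\ge 0$. The second is that, for any $p$ and $q$,

$$D(q)-D(p)\le \mathcal L(\phi(q),q)-\mathcal L(\phi(q),p)=(q-p)^Tg(q). \tag{4}$$

### C. Notations and the demand function

The norm $\|\cdot\|$ is Euclidean, and $[z]^+=\max\{z,0\}$. Put

$$\bar\alpha=\max_s\bar\alpha_s,\qquad \bar L=\max_s|L(s)|,\qquad \bar S=\max_l|S(l)|,\qquad \kappa=\bar\alpha\bar L\bar S .$$

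The demand $\phi_s(r)$ equals $M_s$ for $r\le U_s'(M_s)$ and $m_s$ for $r\ge U_s'(m_s)$. In between it is the inverse of $U_s'$. Hence C2 gives

$$|\phi_s(r)-\phi_s(r')|\le\bar\alpha\,|r-r'|. \tag{5}$$

Exchanging $p$ and $q$ in (4) shows that $D(q)-D(p)$ lies between $(q-p)^Tg(p)$ and $(q-p)^Tg(q)$. Since $g$ is continuous, $g=\nabla D$. Theorem 2 needs this identity only to phrase its conclusion as in [1].

## III. Synchronous distributed algorithm

In the synchronous algorithm everyone acts at each step on current information.

**Algorithm A1** ([1, eq. (9)]). At each time $t\ge1$, the sources and then the links set

$$x_s(t)=\phi_s(p^s(t)),\qquad p_l(t+1)=\big[p_l(t)+\gamma(x^l(t)-c_l)\big]^+. \tag{6}$$

*Theorem 1:* Assume C1–C2 and $0<\gamma<2/\kappa$. For any initial rates in $I$ and nonnegative initial prices, every accumulation point of $(x(t),p(t))$ under A1 is primal–dual optimal.

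**Proof.** See Appendix II. ∎

Iteration (6) is the one analyzed in [1]. The indices in the pseudocode there, taken literally, add one step of delay. That variant is a case of the next algorithm and requires a smaller stepsize; see Section V-A.

## IV. Asynchronous distributed algorithm

Link $l$ now updates at times in a set $T_l$, and source $s$ at times in a set $T_s$. They use estimates formed from data at most $t_0$ steps old:

$$\hat x_{ls}(t)=\sum_{\tau=t-t_0}^{t}a_{ls}(\tau,t)\,x_s(\tau),\qquad \hat p_{ls}(t)=\sum_{\tau=t-t_0}^{t}b_{ls}(\tau,t)\,p_l(\tau). \tag{7}$$

In each sum the weights are nonnegative, add to one, and are otherwise arbitrary. Data for times $t\le0$ are arbitrary rates in $I$ and nonnegative prices. Set

$$\lambda_l(t)=c_l-\sum_{s\in S(l)}\hat x_{ls}(t),\qquad \hat p^s(t)=\sum_{l\in L(s)}\hat p_{ls}(t).$$

**Algorithm A2.**

*Link $l$:* at $t\in T_l$, set

$$p_l(t+1)=[p_l(t)-\gamma\lambda_l(t)]^+. \tag{8}$$

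*Source $s$:* at $t\in T_s$, adopt the rate $\phi_s(\hat p^s(t))$.

Prices and rates are held between updates. A new rate may take effect at time $t$ or at time $t+1$. Both conventions occur in [1], and we allow either.

**C3:** Each of the sets $T_l$ and $T_s$ is infinite and has bounded gaps.

By C3 there is an integer $h\ge0$ such that, for every $s$ and all large $t$,

$$x_s(t)=\phi_s(\hat p^s(\tau))\quad\text{for some }\tau\in[t-h,t]. \tag{9}$$

Any bound on the gaps of the sets $T_s$ will do. Define

$$d=2t_0+h .$$

This bounds the age of any price that enters $\lambda(t)$ through (7) and (9). Fix a time $N\ge d$ such that (9) holds from time $N-t_0$ on. Algorithm A1 is a case of A2 with $t_0=h=d=0$.

The following is the main theorem of [1], with its "sufficiently small" stepsize made explicit.

*Theorem 2:* Assume C1–C3 and $0<\gamma<1/A$, where $A=(d+1)^2|L|\kappa$. For any initial rates in $I$ and nonnegative initial prices, every accumulation point of $(x(t),p(t))$ under A2 is primal–dual optimal. Moreover, for all $s$ and $l\in L(s)$, the errors

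$$\hat p^s(t)-p^s(t),\qquad x_s(t)-\phi_s(p^s(t)),\qquad \hat x_{ls}(t)-\phi_s(p^s(t)),\qquad \lambda(t)-\nabla D(p(t))$$

tend to zero.

**Proof.** See Appendix I. ∎

The proof also settles two details of the original argument. The window $2t_0$ of [1, Lemma 5] omits the time for which a source holds its rate. The last step in [1] uses times at which all links update together, and C3 does not guarantee that such times exist. Both points are handled in [6] for the model considered there.

## V. Stepsize and boundedness

This section is not needed for Theorem 2.

### A. Stepsize

*Theorem 3:* Under C1–C3, the conclusions of Theorem 2 hold whenever

$$0<\gamma<\frac{2}{(2d+1)\kappa}.$$

**Proof.** See Appendix II. ∎

As a bound valid for all networks, this is exact for $d=0$ and within a factor $\pi/2$ of the best possible for every $d$. To see this, take one link of capacity $1$ and one source with utility $3x-x^2/2$ on $[0,2]$. Then $\kappa=1$, and the optimal price is $2$.

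Let both update at every step, using the oldest sample in (7). The two timing conventions give $h=0$ and $h=1$, so every $d$ occurs. As long as $z(t)=p(t)-2$ stays in $[-1,1]$, the algorithm reads

$$z(t+1)=z(t)-\gamma z(t-d).$$

Put $\omega=\pi/(2d+1)$ and $\gamma=2\sin(\omega/2)<\pi/(2d+1)$. Then $z(t)=\cos\omega t$ is a solution, because

$$z(t+1)-z(t)=-2\sin(\omega/2)\,\sin\big(\omega(t+\tfrac12)\big),\qquad z(t-d)=\sin\big(\omega(t+\tfrac12)\big).$$

The price therefore oscillates forever. This happens at $\gamma=2$ when $d=0$, and at $\gamma=1$ when $d=1$.

### B. Boundedness

In [1] accumulation points are obtained from compactness of the level sets of $D$. This can fail when $m^l=c_l$, which C1 permits: with one link and one source, $D$ is then constant for large prices. A direct argument covers all cases.

*Theorem 4:* Under C1–C3, the prices generated by A2 are bounded for every $\gamma>0$. If $\gamma$ is in the range of Theorem 3, then $x(t)$ converges to the solution of (1), and the distance from $p(t)$ to the set of dual optima tends to zero.

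**Proof.** Let $u=\max_sU_s'(m_s)$. Since rates are bounded, there is a constant $B$ bounding every one-step price change.

Suppose $t\ge N$ and $p_l(t)\ge u+dB$. Then $p_l\ge u$ throughout $[t-d,t]$. By (7) and (9), $\hat x_{ls}(t)=m_s$ for every $s\in S(l)$. Thus $\lambda_l(t)\ge0$ by C1, and $p_l$ does not rise at time $t$. By induction,

$$p_l(t)\le\max\{p_l(N),\ u+(d+1)B\}\qquad\text{for all } t\ge N.$$

So $(x(t),p(t))$ is bounded. In the range of Theorem 3 all its accumulation points are optimal. The remaining claims follow, since the solution of (1) is unique by strict concavity. ∎

## VI. Conclusion

Under C1–C3 and for small stepsizes, the optimality of asynchronous flow control follows from three facts. The dual objective is a maximum of affine functions, demand is Lipschitz in price, and every estimate is built from recent prices. Measuring errors from the next price vector lets one estimate account for both the delay and the finite step.

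## Appendix I: Proof of Theorem 2

The lemma says that if recent prices are close to a vector $q$, then every estimate is close to its exact value at $q$.

*Lemma 1:* Let $t\ge N$. Suppose $|p_k(\tau)-q_k|\le e_k$ for all links $k$ and all $\tau\in[t-d,t]$, and write $e^s=\sum_{k\in L(s)}e_k$. Then:

(a) $\hat p^s(t)$ is within $e^s$ of $q^s$;

(b) $x_s(t)$ and $\hat x_{ls}(t)$, $l\in L(s)$, are within $\bar\alpha e^s$ of $\phi_s(q^s)$;

(c) $\lambda_l(t)$ is within $\bar\alpha\sum_{s\in S(l)}e^s$ of $g_l(q)$.

**Proof.** For $\tau\in[t-t_0-h,t]$, the estimate $\hat p_{ks}(\tau)$ is an average of numbers within $e_k$ of $q_k$. Summing over $k\in L(s)$ gives $|\hat p^s(\tau)-q^s|\le e^s$, which includes (a). By (9) and (5), each of $x_s(t-t_0),\dots,x_s(t)$ is then within $\bar\alpha e^s$ of $\phi_s(q^s)$, and so is any average of them. This is (b). Summing over $s\in S(l)$ gives (c). ∎

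**Proof of Theorem 2.** Let

$$\Delta(t)=p(t+1)-p(t),\qquad \delta(t)=\max\{|\Delta_k(\tau)| : k\in L,\ t-d\le\tau\le t\}.$$

We apply the lemma with three choices of $q$.

*1. The steps vanish.* Whether or not link $l$ updates, $\Delta_l(t)$ lies between $0$ and $-\gamma\lambda_l(t)$. Hence

$$\tfrac1\gamma\|\Delta(t)\|^2\le-\Delta(t)^T\lambda(t). \tag{10}$$

Add (4) with $p=p(t)$ and $q=p(t+1)$. Then apply Lemma 1(c) with this $q$ and $e_k=(d+1)\delta(t)$. For $t\ge N$ we get

$$
\begin{aligned}
D(p(t+1))-D(p(t))+\tfrac1\gamma\|\Delta(t)\|^2&\le\Delta(t)^T\big(g(p(t+1))-\lambda(t)\big)\\
&\le (d+1)|L|\kappa\,\delta(t)^2 .
\end{aligned} \tag{11}
$$

Sum over $N\le t\le N'$, using $\delta(t)^2\le\sum_{\tau=t-d}^t\|\Delta(\tau)\|^2$ and $D(p(N'+1))\ge U(m)$:

$$\Big(\frac1\gamma-A\Big)\sum_{t=N}^{N'}\|\Delta(t)\|^2\le D(p(N))-U(m)+A\sum_{t=N-d}^{N-1}\|\Delta(t)\|^2. \tag{12}$$

The right side does not depend on $N'$, and $1/\gamma>A$. Thus $\Delta(t)\to0$, and so $\delta(t)\to0$.

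*2. The errors vanish.* This is Lemma 1 with $q=p(t)$ and $e_k=d\,\delta(t)$.

*3. Accumulation points are optimal.* Let $(x(\sigma_n),p(\sigma_n))\to(x^*,p^*)$ with $\sigma_n\to\infty$. Since $\Delta(t)\to0$, we have $p(\sigma_n+j)\to p^*$ for every fixed integer $j$. Lemma 1 with $q=p^*$ then gives $x^*=\phi(p^*)$ and $\lambda(\sigma_n+j)\to g(p^*)$.

Fix a link $l$. By C3 there is a $j$ such that $\sigma_n+j\in T_l$ for infinitely many $n$. Passing to the limit in (8) along these times gives

$$p_l^*=[p_l^*-\gamma g_l(p^*)]^+ ,$$

that is, $g_l(p^*)\ge0$ and $p_l^*g_l(p^*)=0$. Hence $x^*$ is feasible and $U(x^*)=\mathcal L(x^*,p^*)=D(p^*)$. By (3), both $x^*$ and $p^*$ are optimal. ∎

## Appendix II: Proof of Theorems 1 and 3

Theorem 1 is Theorem 3 applied to A1, for which $d=0$. Steps 2 and 3 of Appendix I use the bound on $\gamma$ only through $\Delta(t)\to0$. It is therefore enough to prove (12) with $A$ replaced by $(d+\frac12)\kappa$.

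Fix $t\ge N$ and let $q(\theta)=p(t)+\theta\Delta(t)$ for $0\le\theta\le1$. Since $\nabla D=g$ is continuous, (10) gives

$$D(p(t+1))-D(p(t))+\tfrac1\gamma\|\Delta(t)\|^2\le\int_0^1\Delta(t)^T\big(g(q(\theta))-\lambda(t)\big)\,d\theta. \tag{13}$$

Apply Lemma 1(c) with $q=q(\theta)$ and $e_k=\theta|\Delta_k(t)|+\sum_{j=1}^d|\Delta_k(t-j)|$. The integral is at most $\frac12Q(t,t)+\sum_{j=1}^dQ(t,t-j)$, where

$$Q(t,\tau)=\bar\alpha\sum_s\ \sum_{l,k\in L(s)}|\Delta_l(t)|\,|\Delta_k(\tau)|\le\frac\kappa2\big(\|\Delta(t)\|^2+\|\Delta(\tau)\|^2\big).$$

The inequality uses $2ab\le a^2+b^2$ and the fact that a given link occurs at most $\bar L\bar S$ times in each of the roles $l$ and $k$.

Summed over $N\le t\le N'$, the right side of (13) is thus at most

$$\big(d+\tfrac12\big)\kappa\sum_{t=N-d}^{N'}\|\Delta(t)\|^2 .$$

Together with $D(p(N'+1))\ge U(m)$, this gives (12) with the required constant. ∎
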